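# AUTOMATIC KERNEL DENSITY ESTIMATES WITHOUT RIEMANN INTEGRABILITY

Claude

*Autonomous unpublished manuscript*

> We study the kernel density estimate on $\mathbb R^d$ when the kernel is any bounded Borel density with compact support, and the smoothing factor $h_n\to0$ depends upon the data but not upon the point of estimation. If $nh_n^d/\log\log n$ stays bounded away from zero in probability, the estimate converges in probability at almost every point, for all densities and all such kernels. The order $\log\log n$ cannot be lowered. For almost sure convergence, no lower bound $a_n\to0$ on $h_n$ serves for all such kernels. When $na_n^d/\log n\to\infty$, we give a series criterion that is necessary and sufficient over the class of kernels with a given $L_1$ modulus of continuity. For $a_n=n^{-b}$, $0<b<1/d$, it reduces to Dini's condition.

*Key words and phrases.* Automatic kernel estimates, pointwise consistency, measurable kernels, Dini condition, Kronecker's theorem.

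## 1. Introduction

Devroye and Penrod (1984) gave general conditions under which a kernel estimate with data-dependent smoothing factor is consistent almost everywhere, for every density. Their kernel must be Riemann integrable, although measurability is enough for nonrandom smoothing factors of the usual sizes. They also require the smoothing factor to be the same at all points, so that the estimate is a density, but their proof of pointwise convergence makes no use of this. We ask whether the second requirement can take the place of the first. For convergence in probability it can, at a small price which we determine. For almost sure convergence it cannot, and we find how much regularity must be kept.

A *kernel* is a bounded Borel density $K$ on $\mathbb R^d$ with compact support, and $K_h(x)=h^{-d}K(x/h)$. Given independent $X_1,X_2,\dots$ with density $f$, put

$$f_{nh}(x)=n^{-1}\sum_{i=1}^nK_h(x-X_i).\tag{1}$$

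An *automatic kernel estimate* is $f_n=f_{nh_n}$, where $h_n>0$ is a Borel function of $X_1,\dots,X_n$. We compare $h_n$ with positive numbers $a_n$, always assuming that

$$a_n\to0,\qquad k_n=na_n^d\to\infty.$$

We write $h_n\sim a_n$ when $h_n/a_n\to1$ uniformly over all samples.

**THEOREM 1.** [Weak version.] *The following are equivalent.*

A. *For all kernels, all $f$, and all $h_n$ such that $h_n\to0$ in probability and $a_n/h_n$ is bounded in probability, $f_n(x)\to f(x)$ in probability for almost all $x$.*

B. *The same conclusion holds for some $f$, all kernels, and all $h_n\sim a_n$.*

C. *$\sum_n n^{-1}e^{-\Gamma k_n}<\infty$ for some $\Gamma>0$.*

*If C fails, there is a kernel with the following property. For every $f$ there exists $h_n\sim a_n$ such that, for almost all $x$, $f_n(x)\to0$ in probability along a subsequence depending upon $x$.*

Condition C holds when $\liminf k_n/\log\log n>0$. The converse is true for nondecreasing $k_n$, since the $n$th partial sum is then at least $e^{-\Gamma k_n}\log n$. An iterated logarithm is thus the exact threshold in a weak law.

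**DEFINITION.** A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,1]$ that vanishes at $0$ and nowhere else. The class $\mathcal K_\omega$ consists of all kernels with

$$\omega_K(t)=\sup_{|y|\le t}\int|K(x+y)-K(x)|\,dx=O(\omega(t)).$$

Every kernel lies in such a class, because the least concave majorant of $\omega_K$ is a modulus and does not exceed $2\omega_K$.

**THEOREM 2.** [Strong version.] *Let $\omega$ be a modulus, and let $k_n/\log n\to\infty$. The following are equivalent.*

A. *For all $K\in\mathcal K_\omega$, all $f$, and all $h_n$ such that $h_n\to0$ and $\liminf h_n/a_n>0$ almost surely, $f_n(x)\to f(x)$ almost surely for almost all $x$.*

B. *The same conclusion holds for some $f$, all $K\in\mathcal K_\omega$, and all $h_n\sim a_n$.*

C. *For all $\varepsilon>0$,*

$$\sum_{n=1}^\infty\frac1n\sum_{\varepsilon k_n\le m\le n}\omega(m^{-m})<\infty.\tag{2}$$

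*There is a kernel $K^\omega\in\mathcal K_\omega$, depending only upon $\omega$ and $d$, with the following property. Whenever C fails, there exists for every $f$ a smoothing factor $h_n\sim a_n$ such that $\liminf f_n(x)<f(x)$ almost surely, for almost all $x$ with $f(x)>0$.*

For smoothing factors of polynomial order, (2) takes a familiar form.

**THEOREM 3.** *Let $0<b<1/d$.*

A. *Let $K$ be a kernel with $\int_0^1\omega_K(t)\,dt/t<\infty$. If $h_n\to0$ and $\liminf n^bh_n>0$ almost surely, then $f_n(x)\to f(x)$ almost surely for almost all $x$.*

B. *Let $\omega$ be a modulus with $\int_0^1\omega(t)\,dt/t=\infty$, and let $K=K^\omega$. For every bounded $f$ there exists $h_n\sim n^{-b}$ such that, for almost all $x$ with $f(x)>0$, almost surely $f_n(x)=0$ infinitely often.*

Section 3 contains the proofs. All these failures are caused by the dependence upon the data. With $h_n=a_n$, every kernel gives weak consistency almost everywhere, and strong consistency if $k_n/\log n\to\infty$ (Devroye and Penrod, 1984, Theorem 3). The bad smoothing factors are built for the purpose, and their definition involves $f$. Our conditions are necessary for classes of kernels, not for each kernel separately. We do not treat the strong version without the assumption $k_n/\log n\to\infty$.

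The closest earlier result is the following, which we will use for continuous kernels.

**THEOREM 4.** (Devroye and Penrod, 1984, Theorem 2.) *Let $K$ be a Riemann integrable kernel and $f$ any density. If $h_n\to0$ and $nh_n^d\to\infty$ in probability, then $f_n(x)\to f(x)$ in probability for almost all $x$. If $h_n\to0$ and $nh_n^d/\log\log n\to\infty$ almost surely, then $f_n(x)\to f(x)$ almost surely for almost all $x$.*

For convergence in $L_1$, Riemann integrability is known to be superfluous (Devroye and Györfi, 1985, Chapter 6). The pointwise and uniform results known to us for general data-dependent $h_n$ all restrict the kernel. Wagner (1975) assumes bounded variation. Einmahl and Mason (2005) and Dony and Einmahl (2009), who also obtain rates, assume polynomial covering numbers. Wu and Wu (2020, Remark 2.1) describe the difficulty of passing from Riemann to Lebesgue integrable kernels in the related problem of uniformity in $x$.

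The usual method is to control $f_{nh}(x)$ uniformly in $h$. It cannot give Theorem 1, for we will see that there is a kernel with

$$\inf_{a_n/2\le h\le a_n}f_{nh}(x)\to0\quad\text{in probability}\tag{3}$$

for all $(a_n)$, all $f$ and almost all $x$. We therefore integrate over $x$ before taking the supremum over $h$. The analytic tool for the weak version is an oscillation estimate of the type found in Jones, Seeger and Wright (2008). The strong version uses chaining.

The counterexamples rest on a randomized form of the proof of Kronecker's theorem by Bohr and Jessen (1932); see Gonek and Montgomery (2016) for quantitative forms of that theorem. They also use random translations, as in Stein (1961). Bounded measurable functions are known to behave badly in a similar way for Riemann sums (Rudin, 1964) and for averages of translates (Bourgain, 1988).

## 2. Applications

1. *Rules of order $n^{-1/5}$.* Let $d=1$, and let $n^{1/5}h_n$ tend almost surely to a positive constant. This is so for the normal reference rule of Deheuvels (1977) when $f$ has finite variance. The estimate is then weakly consistent almost everywhere for every kernel, and strongly consistent almost everywhere for every kernel satisfying Dini's condition. A polynomial rate of convergence for $n^{1/5}h_n$ cannot replace the condition on the kernel: the smoothing factors constructed for Theorems 2 and 3 satisfy $h_n/a_n=1+O(n^{-q})$ for every $q$.

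2. *Nearest neighbor rules.* Wagner (1975) takes for $h_n$ the distance from a randomly chosen observation to its $\lfloor n^\alpha\rfloor$th nearest neighbor, $0<\alpha<1$. For all $f$, he shows that $h_n\to0$ and $nh_n^{2d}\to\infty$ almost surely. Conditioning on the random choices, we obtain both consistency statements of the previous paragraph, for all $f$ and all $d$.

3. *Cantor kernels.* Let $K$ be uniform on the set obtained from $[0,1]$ by removing $2^{j-1}$ middle intervals of length $4^{-j}$ at stage $j$. No version of $K$ is Riemann integrable. However, $\omega_K(t)=O(\sqrt t)$, so that (2) holds whenever $k_n/\log n\to\infty$.

4. *Logarithmic moduli.* Let $\omega(t)=(\log(1/t))^{-\beta}$ near $0$, so that $\omega(m^{-m})=(m\log m)^{-\beta}$ for large $m$. Let $k_n/\log n\to\infty$.

   - If $\beta\ge2$, then (2) always holds.
   - If $1<\beta<2$ and $k_n=(\log n)^p$, then (2) holds exactly when $p\ge1/(\beta-1)$.
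   - If $0<\beta\le1$, then (2) never holds. The single kernel $K^\omega$ gives a counterexample however slowly $a_n$ tends to $0$.

## 3. Proofs

We write $|A|$ for Lebesgue measure, $Q(x,r)$ for $x+[-r,r]^d$, $x^{(1)}$ for the first coordinate of $x$, and $\langle u\rangle$ for the distance from $u$ to the nearest integer. The positive constants $c,C$ may change from line to line. We take $f$ to be Borel. After a change of scale, $K$ vanishes outside $Q(0,1/2)$ and is bounded by $K^*$.

Let $\mathcal G$ be the class of Borel functions $0\le G\le1$ that vanish outside $Q(0,1)$. Fix a smooth density $\psi$ supported in the ball of radius $1/2$. For $0<\delta\le1$, the function

$$G=|K-K*\psi_\delta|/K^*\tag{4}$$

belongs to $\mathcal G$, and $\int G\to0$ as $\delta\to0$. For a positive integer $B$, let $\nu_n$ be the counting measure of those $X_i$, $i\le n$, with $f(X_i)\le B$. Let $\Pi_\kappa$ be the counting measure of a Poisson process on $\mathbb R^d$ with constant intensity $\kappa$.

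**LEMMA 1.** (Poisson majorant.) *If $\Phi$ is a nonnegative, nondecreasing, measurable functional of counting measures, then $E\Phi(\nu_n)\le2E\Phi(\Pi_{Bn})$.*

PROOF. Let $N$ be Poisson with mean $n$, independent of the data. Since $P(N\ge n)\ge1/2$, we have $E\Phi(\nu_n)\le2E\Phi(\nu_N)$. The process $\nu_N$ is Poisson with intensity $nfI_{[f\le B]}\le Bn$. ∎

**LEMMA 2.** (Reduction to a small kernel.) *Let $G$ be given by (4), and let $h_n\to0$ and $nh_n^d\to\infty$ in probability. For almost all $x$ with $f(x)\le B$,*

$$|f_n(x)-f(x)|\le K^*n^{-1}G_{h_n}*\nu_n(x)+R_n(x),$$

*where $R_n(x)\to0$ in probability. If $h_n\to0$ and $nh_n^d/\log n\to\infty$ almost surely, then $R_n(x)\to0$ almost surely.*

PROOF. Take for $R_n$ the absolute error of the estimate with kernel $K*\psi_\delta$, plus $K^*S_n(h_n)$, where

$$S_n(h)=(nh^d)^{-1}\#\{i\le n:\ f(X_i)>B,\ X_i\in Q(x,h)\}.$$

Theorem 4 covers the first part. For almost all $x$ with $f(x)\le B$, Lebesgue's differentiation theorem gives $p(r)=\int_{Q(x,r)}fI_{[f>B]}=o(r^d)$. Thus, for $\varepsilon>0$ and all $r$ up to some $r_0$, Chernoff's bound yields

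$$P\Big(\sup_{r\le h\le2r}S_n(h)>2\varepsilon\Big)\le\exp\big(2np(2r)-2\varepsilon nr^d\big)\le e^{-\varepsilon nr^d}.$$

Summing over $r=2^la$, $l\geq 0$, we find that $P(\sup_{a\le h\le r_0}S_n(h)>2\varepsilon)\le2e^{-\varepsilon na^d}$ when $\varepsilon na^d\ge1$. For the weak statement, let $na^d$ be a large constant. For the strong statement, let $na^d=(2/\varepsilon)\log n$. ∎

**LEMMA 3.** (Oscillation of dilates.) *Let $G\in\mathcal G$, let $A$ be a bounded Borel set, and put $g_h(y)=\int_AG_h(x-y)\,dx$. For each integer $N\ge1$, $[1,2]$ is a union of $N$ intervals $I$ satisfying*

$$\int\sup_{h,h'\in I}|g_h(y)-g_{h'}(y)|^2\,dy\le C|A|/N,$$

*where $C$ depends only upon $d$.*

PROOF. Let $\Psi=\sum_{|\alpha|\le d+1}|\partial^\alpha\hat G|^2$, where $\hat G$ is the Fourier transform. By Plancherel's theorem, $\int\Psi\le C$. By Sobolev's inequality,

$$|\hat G(\xi)|^2+|\nabla\hat G(\xi)|^2\le C\int_{|\xi'-\xi|\le1}\Psi(\xi')\,d\xi'.$$

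Let $S_0=\{|\xi|<1\}$ and $S_j=\{2^{j-1}\le|\xi|<2^j\}$, $j\ge1$. Let $\gamma_j^2$ be the integral of $\Psi$ over the $1$-neighborhood of $S_j\cup S_{j+1}$. These neighborhoods have bounded overlap, so $\sum\gamma_j^2\le C$. If $\xi\in S_j$, a given point is within distance $1$ of $h\xi$ only for a set of $h\in[1,2]$ of measure at most $2^{2-j}$. Hence

$$\int_1^2\big(|\hat G(h\xi)|^2+|\nabla\hat G(h\xi)|^2\big)\,dh\le C2^{-j}\gamma_j^2,\qquad\xi\in S_j.\tag{5}$$

Define real smooth functions $\phi_j$ by $\hat\phi_j=\hat I_A\,I_{S_j}$, and put $u_j(y,h)=\int\phi_j(y+hv)G(v)\,dv$. Since $G\in L_2$, we have $g_h(y)=\sum_ju_j(y,h)$ for all $y$ and $h$. Let $b_j=\gamma_j\|\phi_j\|_2$, so that $b=\sum b_j\le C|A|^{1/2}$. The Fourier transform of $u_j(\cdot,h)$ is $\hat\phi_j(\xi)\hat G(-h\xi)$. By (5),

$$\int_1^2\!\!\int u_j^2\,dy\,dh\le C2^{-j}b_j^2,\qquad\int_1^2\!\!\int(\partial_hu_j)^2\,dy\,dh\le C2^jb_j^2.$$

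The measure $\tau_j(I)=\int_I\int|u_j\,\partial_hu_j|\,dy\,dh$ on $[1,2]$ therefore has mass at most $Cb_j^2$. So $\tau=\sum_{b_j>0}\tau_j/b_j$ is nonatomic and has mass at most $Cb$.

For real $p,q$ we have $|p-q|^2\le2\big|p|p|-q|q|\big|$. Thus the oscillation of a smooth real function $u$ satisfies $(\operatorname{osc}_Iu)^2\le4\int_I|uu'|$. It follows that

$$\|\operatorname{osc}_{h\in I}g_h\|_2\le2\sum_j\tau_j(I)^{1/2}\le2\big(b\,\tau(I)\big)^{1/2}.$$

Now cut $[1,2]$ into $N$ intervals of equal $\tau$-measure. ∎

**LEMMA 4.** (Inequality for a fixed set.) *For all $\varepsilon>0$ and $\Gamma\ge1$ there exist $\eta,C>0$ with the following property. If $G\in\mathcal G$, $\int G\le\eta$, $A$ is a bounded Borel set, and $na^d\ge1$, then*

$$E\sup_{h\ge a}\Big(\int_A\big(n^{-1}G_h*\Pi_n-\varepsilon\big)\,dx\Big)^+\le Cn^{-1}e^{-\Gamma na^d}.$$

PROOF. It suffices to treat $a\le h\le2a$ and to sum the resulting bounds over $a,2a,4a,\dots$. Put $\kappa=na^d$. After dilating space by $1/a$, we must show that for all bounded $A$, in the notation of Lemma 3,

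$$E\,Z(A)^+\le Ce^{-\Gamma\kappa},\qquad\text{where } Z(A)=\sup_{1\le h\le2}\int g_h\,d\Pi_\kappa-\varepsilon\kappa|A|.$$

For $l\ge0$, let $A_l$ be the union of the sets $A\cap Q$ over those unit lattice cubes $Q$ with $2^{-l-1}<|A\cap Q|\le2^{-l}$. Then $Z(A)^+\le\sum_lZ(A_l)^+$.

Fix $l$ with $|A_l|>0$, and form $g_h$ from $A_l$. These functions are bounded by $\beta=5^d2^{-l}$, and they vanish outside a common set of measure at most $5^d2^{l+1}|A_l|$. By Lemma 3 and the Cauchy–Schwarz inequality, $[1,2]$ is a union of $N\le C_\eta2^l$ intervals $I$ with $\int\operatorname{osc}_Ig_h\le\eta|A_l|$. Each envelope $\bar g=\sup_{h\in I}g_h$ then has integral at most $2\eta|A_l|$. For $\lambda>0$,

$$E\exp\Big(\frac\lambda\beta\int\bar g\,d\Pi_\kappa\Big)\le\exp(2\eta e^\lambda z),\qquad z=\frac{\kappa|A_l|}\beta\ge\frac\kappa{2\cdot5^d}.$$

Take $\lambda=8\cdot5^d\,\Gamma/\varepsilon$ and $\eta=\lambda\varepsilon e^{-\lambda}/4$. Then

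$$Ee^{\lambda Z(A_l)/\beta}\le Ne^{-\lambda\varepsilon z/2}\le Ne^{-2\Gamma\kappa}.$$

Since $v^+\le e^{v/2}$, we obtain $EZ(A_l)^+\le(\beta/\lambda)N^{1/2}e^{-\Gamma\kappa}\le C2^{-l/2}e^{-\Gamma\kappa}$. Sum over $l$. ∎

For almost sure convergence, the positive part has to be taken inside the integral over $x$. This is done in the next two lemmas.

**LEMMA 5.** (Mass above a level.) *Let $0\le D\le1$ and $\int D\le wa^d$. Let $Y_1,\dots,Y_N$ be independent and uniform on a set of measure at least $a^d$. For $u>1$ put*

$$V=(wa^d)^{-1}\int\Big(\sum_{i=1}^ND(x-Y_i)-u\Big)^+dx.$$

*Then $Ee^{\lambda V}\le\exp\big(e^\lambda N^2w/(u-1)\big)$ for all $\lambda>0$.*

PROOF. Add the points one at a time. The $i$th increment of $V$ is nonnegative and at most $(wa^d)^{-1}\int_{S}D(x-Y_i)\,dx\le1$, where $S=\{x:\sum_{l<i}D(x-Y_l)>u-1\}$. By Markov's inequality, $|S|\le Nwa^d/(u-1)$. Given the earlier points, the increment thus has mean at most $Nw/(u-1)$. Apply $e^{\lambda v}\le1+e^\lambda v$, $0\le v\le1$, to each increment in turn. ∎

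From now on, $m_j=2^j$ and $t_j=m_j^{-m_j}$.

**LEMMA 6.** (Inequality for the excess.) *Let $\omega$ be a modulus with $\sum_m\omega(m^{-m})<\infty$. Let $G\in\mathcal G$ satisfy $\omega_G=O(\omega)$ and $\int G\le\varepsilon$, where $0<\varepsilon\le1$, and let $\Omega$ be a cube. There is a constant $C$ such that, if $n\ge C$, $a_0\le1$ and $k=na_0^d\ge C\log n$, then*

$$E\min\Big(1,\sup_{a_0\le h\le1}\int_\Omega\big(n^{-1}G_h*\Pi_n-6\varepsilon\big)^+dx\Big)\le\frac Cn\sum_{\varepsilon k/16\le m\le n}\omega(m^{-m})+\frac C{n^2}.$$

PROOF. We take $n$ and $k/\log n$ as large as needed. By monotonicity and summability, $\omega(m^{-m})\le C/m$.

*Dilations.* For $0<t\le1$, the function $\tilde G=G*\psi_t$ satisfies $\|G-\tilde G\|_1\le C\omega(t)$ and $\|\nabla\tilde G\|_1\le C\omega(t)/t$. Hence $\|\partial_h\tilde G_h\|_1\le C(1+\omega(t)/t)$ for $1\le h\le2$. Since $t\le C\omega(t)$, scaling gives

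$$\|G_h-G_{h'}\|_1\le C\omega(t)\qquad\text{for } h,h'\in[a,2a],\ |h-h'|\le at.\tag{6}$$

*The chain.* A *scale* is a number $a=2^la_0\le1$, $l\ge0$. For each scale put $\kappa=na^d\in[k,n]$. Its *cells* are the lattice cubes $Q$ of side $a$ that meet $\Omega$; there are at most $Ca^{-d}\le Cn$ of them. Let $N_Q$ be the number of Poisson points in the concentric cube of side $5a$. The event $\mathcal E$ that $N_Q\le3\cdot5^d\kappa$ for all scales and cells has probability at least $1-Cn^2e^{-k}\ge1-n^{-2}$.

For $h\in[a,2a]$, put $U_h=a^dG_h*\Pi_n$. We have to bound $\kappa^{-1}\int_\Omega(U_h-6\varepsilon\kappa)^+$ on $\mathcal E$, for all scales and all $h$ at once.

Let $j_0=j_0(a)$ be the largest $j$ with $m_j\le\varepsilon\kappa/4$, and let $J$ be the largest $j$ with $m_j\le n$. Let $h(j)$ be $h$ rounded down to the grid $a(1+t_j\mathbb Z)$; it takes at most $2/t_j$ values. Define $h(*)$ in the same way from $t_*=e^{-\varepsilon\kappa/2}$. Put

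$$D_*=a^d|G_{h(j_0)}-G_{h(*)}|,\qquad D_J=a^d|G_h-G_{h(J)}|,$$

$$D_j=a^d|G_{h(j+1)}-G_{h(j)}|,\qquad u_j=1+\varepsilon\kappa/j^2\qquad(j_0\le j<J).$$

Since $\sum u_j\le\varepsilon\kappa$,

$$\begin{aligned}(U_h-6\varepsilon\kappa)^+\le{}&(U_{h(*)}-4\varepsilon\kappa)^++(D_**\Pi_n-\varepsilon\kappa)^+\\&+\sum_{j_0\le j<J}(D_j*\Pi_n-u_j)^+I_{[U_{h(j+1)}>4\varepsilon\kappa]}+D_J*\Pi_n.\end{aligned}\tag{7}$$

To see this, compare $(U_{h(j)}-5\varepsilon\kappa-\sum_{j_0\le i<j}u_i)^+$ for consecutive $j$. If the $j$th indicator vanishes, then so does this quantity at $j+1$.

*The first two terms of (7).* If $0\le D\le1$, $\int D\le wa^d$ and $\lambda\ge1$, Chernoff's method gives

$$\max\big(P(D*\Pi_n(x)>u),\ E(D*\Pi_n(x)-u)^+\big)\le\exp(\kappa we^\lambda-\lambda u).\tag{8}$$

For the first term, $w=\varepsilon$ and $\lambda=1$ give the bound $e^{-\varepsilon\kappa}$, and $h(*)$ has at most $2e^{\varepsilon\kappa/2}$ values.

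For the second term, let $m=\lceil\kappa^{2/3}\rceil$. Then $\max(t_*,t_{j_0})\le m^{-m}$, so (6) allows $w=\kappa^{-1/2}$. With $e^\lambda=\kappa^{1/2}$, the bound (8) is $e^\kappa\kappa^{-\varepsilon\kappa/2}$. There are at most $4e^{\varepsilon\kappa/2}\kappa^{\varepsilon\kappa/4}$ functions $D_*$. Summed over all possibilities and all scales, the two terms contribute $O(n^{-2})$.

*The last term.* Put $w_j=C\omega(t_j)+n^{-3}$, with $C$ from (6). Then $\int D_j\le w_ja^d$ and $w_j\le C/m_j$ for $j_0\le j\le J$. On $\mathcal E$,

$$\kappa^{-1}\int_\Omega D_J*\Pi_n\le\kappa^{-1}w_Ja^d\sum_QN_Q\le Cw_J\le Cm_Jw_J/n.$$

*The middle terms.* Fix $j$, a scale with $j_0\le j<J$, and the values of $h(j)$ and $h(j+1)$. Put $\lambda=\frac14\log m_j$ and

$$Z_Q=\frac{I_{[N_Q\le3\cdot5^d\kappa]}}{w_ja^d}\int_Q(D_j*\Pi_n-u_j)^+I_{[U_{h(j+1)}>4\varepsilon\kappa]}\,dx.$$

This variable depends only upon the points counted by $N_Q$. Conditioning on $N_Q$ and using Lemma 5, we get

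$$Ee^{2\lambda Z_Q}\le\exp\big(C\kappa j^2m_j^{-1/2}\big)\le e^{\varepsilon\kappa/2},$$

because $j\ge j_0$ is large. Also, $Z_Q$ is at most $Cn^4$ times the proportion of $Q$ on which $U_{h(j+1)}>4\varepsilon\kappa$. Thus $EZ_Q^2\le Cn^8e^{-\varepsilon\kappa}$ by (8). From $e^v\le1+ve^v$ and the Cauchy–Schwarz inequality,

$$Ee^{\lambda Z_Q}\le1+C\lambda n^4e^{-\varepsilon\kappa/4}\le1+n^{-2}.$$

The cells split into $5^d$ classes, within each of which the $Z_Q$ are independent. By Hölder's inequality,

$$E\exp\Big(5^{-d}\lambda\sum_QZ_Q\Big)\le(1+n^{-2})^{Cn}\le2.$$

Now keep only $j$ fixed. A scale with $j_0\le j$ has $\kappa<8m_j/\varepsilon$, so there are at most $Cm_j$ such scales. The number of triples $(a,h(j),h(j+1))$ is therefore at most $\exp(Cm_j\log m_j)$. By Jensen's inequality, the maximum of $\sum_QZ_Q$ over these triples has mean at most $Cm_j$. On $\mathcal E$, the $j$th middle term of (7) contributes at most $(w_j/n)\sum_QZ_Q$.

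Altogether, the expectation in the lemma is at most

$$\frac Cn\sum_{\varepsilon k/8<m_j\le n}m_jw_j+\frac C{n^2}.$$

It remains to note that $m_j\omega(t_j)\le2\sum_{m_j/2<m\le m_j}\omega(m^{-m})$. ∎

We turn to the tool for the counterexamples. For an integer $L\ge1$, the Fejér–Korovkin polynomial

$$F_L(v)=\frac2{L+2}\Big|\sum_{l=0}^L\sin\frac{\pi(l+1)}{L+2}\,e^{2\pi ilv}\Big|^2$$

has degree $L$ and mean $1$. It satisfies $0\le F_L\le2L+1$ and

$$\int_0^1F_L(v)\sin^2\pi v\,dv=\sin^2\frac\pi{2L+4}\le\frac3{L^2}.$$

Given reals $y_1,\dots,y_N$, $N\ge0$, the *steering law* on an interval of length $T$ is the law with density proportional to $\prod_{i=1}^NF_L(sy_i)$. With one further real $y_0$, we call $y=(y_0,\dots,y_N)$ *free* if

$$|q\cdot y|\ge(5L)^{N+3}/T\quad\text{for all } q\in\mathbb Z^{N+1} \text{ with } 0<\max_i|q_i|\le L+1.$$

**LEMMA 7.** (Steering.) *Let $s$ have the steering law, and let $0<w\le1$.*

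(i) *If $y$ is free, then $P(\langle sy_i\rangle>w)\le(Lw)^{-2}$ for $1\le i\le N$.*

(ii) *If $y$ is free and $L\ge3(N+1)/w$, then $P(\langle sy_i\rangle\le w\text{ for all }0\le i\le N)\ge w/10$.*

(iii) *Let $y_0\ge1$ be fixed, and let $y_1,\dots,y_N$ be independent with densities bounded by $\beta\ge1$. Then $y$ is free with probability at least $1-2\beta(5L)^{2N+4}/T$.*

PROOF. Let $p$ be a trigonometric polynomial on $[0,1]^{N+1}$, of degree at most $L+1$ in each variable. It has at most $(5L)^{N+1}$ coefficients, each bounded by $\|p\|_1$. The average of $e^{2\pi is\,q\cdot y}$ over an interval $I$ of length $T$ is at most $1/(\pi T|q\cdot y|)$ in absolute value. For free $y$, therefore,

$$\Big|\frac1T\int_Ip(sy)\,ds-\int p\Big|\le\frac{\|p\|_1}{75}.\tag{9}$$

Let $W(v)=\prod_{i=1}^NF_L(v_i)$. Applying (9) to $W$ and to $W\sin^2\pi v_i$ gives $E\sin^2(\pi sy_i)\le4/L^2$. Since $\sin^2\pi v\ge4\langle v\rangle^2$, (i) follows.

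For (ii), put $L_0=\lceil2/w\rceil\le L$ and

$$p(v)=F_{L_0}(v_0)\,W(v)\Big(1-\sum_{i=0}^N\frac{\sin^2\pi v_i}{4w^2}\Big).$$

The subtracted part has integral at most $3(L_0^{-2}+NL^{-2})/(4w^2)\le1/4$. Hence $\int p\ge3/4$ and $\|p\|_1\le5/4$. Moreover $p\le(7/w)W$ everywhere, and $p\le0$ unless all $\langle v_i\rangle\le w$. By (9), the probability in (ii) is at least $(w/7)(3/4-1/60)(75/76)\ge w/10$.

For (iii), each of the at most $(5L)^{N+1}$ vectors $q$ violates the required inequality with probability at most $2\beta(5L)^{N+3}/T$. ∎

Both counterexamples use a *comb kernel*. Given positive integers $\lambda_j$ and numbers $w_j>0$ with $\sum w_j\le1/16$, this is the uniform density on the compact set

$$\{u\in Q(0,1/2):\ \langle\lambda_ju^{(1)}\rangle\ge4w_j\text{ for all }j\},\tag{10}$$

whose measure is at least $1/2$.

Both also use auxiliary random variables, independent of the data and denoted collectively by $\zeta$. Among them are independent uniform $[0,1]$ variables $V_i$. We call $X_i$ *$\theta$-marked* if $V_if(X_i)\le\theta$. Marked and unmarked points have subdensities $\min(f,\theta)$ and $(f-\theta)^+$. At the end we fix a value of $\zeta$, which makes $h_n$ a Borel function of the data.

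**PROOF OF THEOREM 1.** Clearly A ⇒ B.

*C ⇒ A.* Fix $B$ and $\varepsilon,c>0$. Apply Lemma 4 with $Bn$, $ca_n$, $\varepsilon/B$ and $\max(1,\Gamma c^{-d})$ in place of $n$, $a$, $\varepsilon$ and $\Gamma$. Choose $G$ in (4) with $\int G\le\eta$. Put $h_n^*=\max(h_n,ca_n)$, and consider the nonrandom function

$$e_n(x)=E\big(n^{-1}G_{h_n^*}*\nu_n(x)\big).$$

Because $h_n^*$ does not depend upon $x$, Lemmas 1 and 4 give, for large $n$ and all bounded $A$,

$$\int_A(e_n-\varepsilon)\le E\sup_{h\ge ca_n}\Big(\int_A(n^{-1}G_h*\nu_n-\varepsilon)\Big)^+\le Cn^{-1}e^{-\Gamma k_n}.$$

Letting $A$ increase to $\{e_n>\varepsilon\}$, we see that $\int(e_n-\varepsilon)^+$ is summable in $n$. So $\limsup e_n(x)\le\varepsilon$ for almost all $x$. By Lemma 2,

$$\limsup E\min(1,|f_n(x)-f(x)|)\le K^*\varepsilon+\limsup P(h_n<ca_n)$$

for almost all $x$ with $f(x)\le B$. Let $\varepsilon,c\downarrow0$ and $B\uparrow\infty$ along sequences.

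*The counterexample, which also proves B ⇒ C.* For integers $M$, let $H(M)=\sum_{n:k_n\le M}1/n$. If $H(M)\le e^{\Gamma M}$ for all large $M$, then C holds with $\Gamma+1$. Suppose that C fails, so that $\limsup M^{-1}\log H(M)=\infty$. For $j\ge1$ put

$$w_j=2^{-j-4},\qquad L_j=w_j^{-2},\qquad T_j=(5L_j)^{2j^2M_j+5},\qquad\lambda_j=jT_j.$$

Here the integers $1=M_0<M_1<\cdots$ are chosen so that $H(M_j)-H(M_{j-1})\ge\lambda_j/w_j$. This is possible because $\log\lambda_j$ is an affine function of $M_j$. Let $K$ be the comb kernel (10).

For the finitely many $n$ with $k_n\le1$, put $h_n=a_n$. For the others, define $j=j(n)$ by $M_{j-1}<k_n\le M_j$. For points $z_n$ to be chosen, put

$$A_n=\{x\in Q(z_n,a_n/2):\ |(x-z_n)^{(1)}|\le a_nw_j/\lambda_j\}.$$

Then $|A_n|\ge w_j/(n\lambda_j)$, and so $\sum|A_n|=\infty$. If the $z_n$ are independent standard normal vectors, each $x$ lies in infinitely many $A_n$ almost surely. By Fubini's theorem we can fix the $z_n$ so that almost every $x$ does.

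Let $y_1,\dots,y_N$ be the values of $(X-z_n)^{(1)}/a_n$ at the $j$-marked points $X$ among $X_1,\dots,X_n$ that lie in $Q(z_n,a_n)$. Let $y_0=1$. Draw $s$ from the steering law on $[\lambda_j,\lambda_j+T_j]$ with $L=L_j$, and set $h_n=a_n\lambda_j/s$. Then $j/(j+1)\le h_n/a_n\le1$, so that $h_n\sim a_n$.

Let $x\in A_n$. Only points of $Q(z_n,a_n)$ can contribute to $f_n(x)$. A marked point $X$ with $\langle sy_i\rangle\le w_j$ contributes nothing, because

$$\big\langle\lambda_j(x-X)^{(1)}/h_n\big\rangle=\big\langle s(x-z_n)^{(1)}/a_n-sy_i\big\rangle\le3w_j.$$

Fix a Lebesgue point $x$ lying in infinitely many $A_n$, and let $n\to\infty$ through these indices. If $f(x)=0$, then $Ef_n(x)\le Ca_n^{-d}\int_{Q(x,a_n)}f\to0$. Suppose that $f(x)>0$.

Since $EN\le2^djk_n$, we have $P(N>j^2M_j)\to0$. Also $\int_{Q(z_n,a_n)}\min(f,j)\ge ca_n^d$. Given which observations are used, the $y_i$ are therefore independent with densities at most $Cj$. By Lemma 7(iii), $y$ is free with probability tending to $1$. On that event, the marked points contribute at most $Cjw_j^2\to0$ in expectation, by Lemma 7(i). For $j\ge f(x)$, the expected contribution of the unmarked points is at most

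$$Ca_n^{-d}\int_{Q(x,a_n)}(f-j)^+\le Ca_n^{-d}\int_{Q(x,a_n)}|f-f(x)|\to0.$$

Thus $\liminf E\min(1,f_n(x))=0$ for almost all $x$. By Fatou's lemma and Fubini's theorem, there is a value of $\zeta$ for which $\liminf E(\min(1,f_n(x))\mid\zeta)=0$ for almost all $x$. This is the assertion. ∎

The same construction with $M_j=j+1$ and $z_n=x$ proves (3).

**PROOF OF THEOREM 2.** Again A ⇒ B is clear.

*C ⇒ A.* Since $k_n=o(n)$, the coefficient of $\omega(m^{-m})$ in (2) is at least $\sum_{m\le n\le2m}1/n\ge1/2$ for large $m$. So $\sum_m\omega(m^{-m})<\infty$.

Fix $B$ and $0<\varepsilon\le1$, and choose $G$ in (4) with $\int G\le\varepsilon$. Then $\omega_G\le2\omega_K/K^*$. For $c>0$ and a cube $\Omega$, let

$$W_n=\sup_{ca_n\le h\le1}\int_\Omega\big((Bn)^{-1}G_h*\nu_n-6\varepsilon\big)^+dx.$$

By Lemma 1, Lemma 6 with $Bn$ in place of $n$, and (2), $E\min(1,W_n)$ is summable. Here the extra terms with $n<m\le Bn$ add only $O(\omega(n^{-n}))$. Hence $W_n$ is summable almost surely.

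On the event that $ca_n\le h_n\le1$ eventually, it follows that $\limsup n^{-1}G_{h_n}*\nu_n(x)\le6B\varepsilon$ for almost all $x\in\Omega$. Let $c\downarrow0$ and $\Omega\uparrow\mathbb R^d$. By Fubini's theorem and Lemma 2,

$$\limsup|f_n(x)-f(x)|\le6BK^*\varepsilon\quad\text{almost surely}$$

for almost all $x$ with $f(x)\le B$. Let $\varepsilon\downarrow0$, and then $B\uparrow\infty$.

It remains to construct the counterexample, which also proves B ⇒ C.

*The kernel.* Put

$$w_j=\omega(t_j)-\omega(t_{j+1}),\qquad\lambda_j=m_j^{m_j/2},$$

$$\mathcal J=\{j\ge6:\ \omega(t_j)\le1/16,\ w_j\ge m_j^{-3}\}.$$

Let $K=K^\omega$ be the comb kernel (10) formed with the indices in $\mathcal J$. Then

$$\omega_K(t)\le C\Big(t+\sum_{j\in\mathcal J}\min(t\lambda_j,w_j)\Big).$$

The terms with $t_j\le t$ add up to at most $\omega(t)$. The others add up to at most $2t\lambda_i$, where $i$ is the largest of their indices. Since $\lambda_it_i\le m_i^{-3}\le\omega(t_i)$, concavity gives $t\lambda_i\le t\omega(t_i)/t_i\le\omega(t)$. Hence $K\in\mathcal K_\omega$.

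*A divergent series.* Suppose that (2) fails for some $\varepsilon$. Let $\mathcal J_n=\{j\in\mathcal J:\varepsilon k_n/2\le m_j\le n\}$. We claim that

$$\sum_n\frac1n\sum_{j\in\mathcal J_n}m_jw_j=\infty.\tag{11}$$

Let $c_j$ be the sum of $1/n$ over all $n$ with $\varepsilon k_n/2\le m_j\le n$. Since $k_n=o(n)$ and $k_n/\log n\to\infty$, we have $1/2\le c_j\le m_j$ for large $j$. Therefore $\sum_{j\notin\mathcal J}c_jm_jw_j<\infty$.

If (11) were false, we would have $\sum_jc_jm_jw_j<\infty$, and hence $\sum_jm_j\omega(t_j)\le2\sum_jm_jw_j<\infty$. With $J=\lfloor\log_2n\rfloor$,

$$\sum_{\varepsilon k_n\le m\le n}\omega(m^{-m})\le\sum_{\varepsilon k_n/2\le m_j\le n}m_j\omega(t_j)\le2\sum_{\varepsilon k_n/2\le m_j\le n}m_jw_j+2n\,\omega(t_{J+1}).$$

Dividing by $n$ and summing would give (2). This proves (11).

*The smoothing factor.* Mark the sample with $\theta=\varepsilon/(400\cdot8^d)$. Define $r_{nj}$ by

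$$(2r_{nj})^d=m_j/(200\,\theta n).$$

For large $n$ and $j\in\mathcal J_n$, we have $4a_n\le r_{nj}\le C$ and $2r_{nj}/a_n\le m_j$. Let $z_1,z_2,\dots$ be independent standard normal vectors, included in $\zeta$. For each $n$, start from $\sigma=1$ and perform the following step for each $j\in\mathcal J_n$, in increasing order and with fresh randomness.

> Let $y_1,\dots,y_N$ be the values of $(X-z_n)^{(1)}/a_n$ at the marked points $X$ among $X_1,\dots,X_n$ that lie in $Q(z_n,r_{nj})$. With $L=m_j^4$ and $T=m_j^{m_j/6}$, draw $s$ from the steering law on $[\lambda_j\sigma,\lambda_j\sigma+T]$. Replace $\sigma$ by $s/\lambda_j$.

At the end, put $h_n=a_n/\sigma$. Step $j$ increases $\sigma$ by at most $m_j^{-m_j/3}$. Thus $h_n\le a_n$, and $h_n/a_n=1+O(n^{-q})$ uniformly, for every $q$. Also, the steps after $j$ change $\lambda_j\sigma$ by at most

$$2m_j^{-m_j/6}\le m_j^{-4}\le w_j/m_j.\tag{12}$$

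*The marked points.* Fix a Lebesgue point $x$ with $f(x)>0$. Let $\mathcal E_n$ be the event that no marked point contributes to $f_n(x)$. For $j\in\mathcal J_n$, consider the sets

$$S_{nj}=\{z:\ x\in Q(z,r_{nj}/2),\ (x-z)^{(1)}>2^{-1/d}r_{nj}/2\}.$$

For each $n$ they are disjoint. They lie in a fixed bounded set, and $|S_{nj}|=cm_j/n$.

If $z_n\in S_{nj}$, then $Q(x,a_n)\subseteq Q(z_n,r_{nj})$ and $y_0=(x-z_n)^{(1)}/a_n\ge1$. Suppose that step $j$ then produces $\langle sy_i\rangle\le w_j$ for $0\le i\le N$. Since $|y_0-y_i|\le m_j$, (12) shows that the final $\sigma$ satisfies

$$\langle\lambda_j\sigma(y_0-y_i)\rangle\le3w_j,\qquad1\le i\le N.$$

But $\sigma(y_0-y_i)=(x-X)^{(1)}/h_n$ for the corresponding point $X$. By (10), $\mathcal E_n$ occurs.

Let $\mathcal F$ be the $\sigma$-field generated by the whole sample and its marks. Let $S'_{nj}$ be the set of $z\in S_{nj}$ such that, when $z_n=z$, step $j$ has $N\le m_j/100$ and $y$ free. This set is determined by $\mathcal F$, because freeness depends on the length of the interval but not on its position. By Lemma 7(ii), for large $n$,

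$$P(\mathcal E_n\mid\mathcal F)\ge c\,b_n',\qquad\text{where } b_n'=\sum_{j\in\mathcal J_n}w_j|S'_{nj}|\le b_n=\sum_{j\in\mathcal J_n}w_j|S_{nj}|.$$

Fix $z\in S_{nj}$. The count $N$ is binomial with mean at most $m_j/200$, so $P(N>m_j/100)\le C/m_j$. We also have $\int_{Q(x,r/2)}\min(f,\theta)\ge cr^d$ for all $r\le C$. Given which observations are used, the $y_i$ are therefore independent with densities bounded by a constant. By Lemma 7(iii),

$$P(z\notin S'_{nj})\le C/m_j+C\,(5m_j^4)^{m_j/50+4}\,m_j^{-m_j/6}.$$

This tends to $0$ as $n\to\infty$, uniformly in $z$ and $j\in\mathcal J_n$. Hence $E(b_n-b_n')=o(b_n)$, while $\sum b_n=\infty$ by (11). The ratio of the partial sums of $b_n'$ and $b_n$ thus tends to $1$ in probability, and $\sum b_n'=\infty$ almost surely. Given $\mathcal F$, the events $\mathcal E_n$ are independent. By the Borel–Cantelli lemma, infinitely many of them occur almost surely.

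*The unmarked points.* Let $p=\int(f-\theta)^+$. If $p=0$, there are almost surely no such points. Otherwise, condition on the indices and positions of the marked points, on $z_n$, and on the steering variables. This determines $h_n$. The $n'$ unmarked points remain independent with density $(f-\theta)^+/p$. Their contribution to $f_n(x)$ has conditional mean

$$\frac{n'}{np}\,K_{h_n}*(f-\theta)^+(x),$$

which is bounded and tends to $(f(x)-\theta)^+$ almost surely. Each summand lies in $[0,C/k_n]$. By Bernstein's inequality, a deviation of fixed size from this mean has probability at most $2e^{-ck_n}$, which is summable.

Combining the two kinds of points, we obtain

$$\liminf f_n(x)\le(f(x)-\theta)^+<f(x)\quad\text{almost surely}.$$

By Fubini's theorem, one value of $\zeta$ serves for almost all $x$ with $f(x)>0$. ∎

**PROOF OF THEOREM 3.** Let $a_n=n^{-b}$, so that $k_n=n^p$ with $p=1-bd\in(0,1)$. For each $\varepsilon$, the coefficient of $\omega(m^{-m})$ in (2) is

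$$\sum_{m\le n\le(m/\varepsilon)^{1/p}}\frac1n=\Big(\frac1p-1+o(1)\Big)\log m.$$

The integral of $dt/t$ from $(m+1)^{-(m+1)}$ to $m^{-m}$ is $(1+o(1))\log m$. Since $\omega$ is monotone, (2) holds for any given $\varepsilon$ if and only if $\int_0^1\omega(t)\,dt/t<\infty$.

Part A follows from Theorem 2, with $\omega$ the least concave majorant of $\omega_K$. In part B, (2) fails for every $\varepsilon$. We may therefore take $\theta\ge\sup f$ in the preceding construction. All points are then marked, and $f_n(x)=0$ on $\mathcal E_n$. ∎
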